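\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\up}{{\uparrow}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\win}{\mathrm{in}}
\newcommand{\wout}{\mathrm{out}}

\begin{document}
\title{How Late Must an Adversarial Scheduler Be?\\ Norm Diffusion under Stale Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Istrate, Marathe and Ravi showed that in Peyton Young's model of norm diffusion a fair scheduler that watches the agents can block the risk-dominant norm. We study schedulers that see everything, but $L$ rounds late. A round schedules every agent at least once, and at most $k$ times in expectation. For logit dynamics in a finite supermodular potential game, we prove that a delay linear in the total number of actions confines the long-run distribution between two tilts of the Gibbs distribution, with a tilt that does not depend on the noise. A unique potential maximizer is therefore selected as the noise vanishes. In Young's model with adoption threshold $1/2-\delta$, a delay independent of the network is enough, but it must be exponential in $1/\delta$: $(k/\delta)^{O(1/\delta)}$ rounds suffice on all weighted networks, and for small $\delta$ some networks need $2^{\Omega(1/\delta)}$. Finally, a finite delay protects the unique maximizer in all two-action games on a signed graph if and only if the graph is balanced.
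\end{abstract}

\section{Introduction}

A coordination game has several equilibria, and the notion of equilibrium does not say which convention a population will adopt. The theory of {\em learning in games} answers by specifying a noisy process of adjustment. For logit response in a potential game, play concentrates on the maximizers of the potential as the noise vanishes \cite{blume}. In Peyton Young's model of norm diffusion \cite{young-book} this selects the risk-dominant norm, on every network.

The prediction assumes that agents revise in a uniformly random order. Istrate, Marathe and Ravi \cite{imr} (see also \cite{imr-journal}) asked how much of it survives when an adversary chooses the order. They proved that it survives for non-adaptive schedulers, and for a model of {\em contagion} in which the scheduled agent performs a random walk. They also gave a fair scheduler that destroys it, by asking an agent again and again until it chooses the other norm. They concluded that one important property of the random scheduler is that it cannot use the state of the system.

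This is a strong property to require. Who reconsiders a convention depends on news, on polls, and on what others have been doing. The counterexample, however, uses more than dependence on the state: it uses an immediate reaction. In this paper the scheduler may use the entire history in any way, but only after a {\em delay} of $L$ rounds.

There is reason to expect that a delay will not help. At low noise the population rests at one equilibrium for an exponentially long time. A scheduler with a fixed delay therefore knows the exact current state almost all of the time, and can choose for each equilibrium an order that makes it hard or easy to leave. The Gibbs distribution is no longer invariant. We will see a three-player potential game in which this defeats the prediction for every $L$.

Our results show that strategic complementarity rules this out. They concern schedulers that give each agent at least one turn per round, and at most $k$ turns in expectation.
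\begin{itemize}
\item In every finite supermodular potential game, a delay linear in the total number of actions leaves the adversary only a bounded tilt of the Gibbs distribution, at every noise level. It cannot overturn a unique potential maximizer, or raise the low-noise exponent of the time to reach the largest state (Theorem~\ref{thm:general}).
\item Our main result (Theorem~\ref{thm:main}) finds the delay that Young's model needs, up to a logarithmic factor in the exponent. If the adoption threshold is $1/2-\delta$, then $(k/\delta)^{O(1/\delta)}$ rounds suffice on weighted networks of any size. For small $\delta$, a delay of $2^{\Omega(1/\delta)}$ is necessary on some networks, even if every round is a permutation of the agents.
\item For two-action games on a signed graph, a finite delay protects the unique maximizer for all payoffs exactly when the graph is balanced (Theorem~\ref{thm:signed}).
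\end{itemize}
Young's bound on the inertia of close-knit graphs also survives a constant delay (Corollary~\ref{cor:inertia}).

The robustness of stochastic stability to the revision process has been studied by Al\'os-Ferrer and Netzer \cite{an10,an15}, Marden and Shamma \cite{ms} and Newton \cite{newton}. There the revising agents, possibly several at once, are drawn by a prescribed random mechanism. Adversaries \cite{paarporn} and history-dependent environments \cite{collins} that act on the {\em payoffs} have also been considered, with a random order of play. We take the notion of a late adversary from distributed computing \cite{rss}. We know of no earlier result on equilibrium selection against one.

Our methods come from the theory of {\em rapidly mixing Markov chains} and from circuit complexity. The positive results combine the censoring inequality of Peres and Winkler \cite{pw} with a flux inequality for the controlled process (Lemma~\ref{lem:flux}). The network-independent delay uses Valiant's depth reduction \cite{valiant}. The lower bound uses the graphs that resist such a reduction, the depth-robust graphs of Erd\H{o}s, Graham and Szemer\'edi \cite{egs}, in the form given by Alwen, Blocki and Pietrzak \cite{abp18}.

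\section{Preliminaries}

There is a set $V$ of $n$ agents. Agent $i$ has actions $0,\dots,q_i$, where $q_i\ge1$. States are ordered coordinatewise, from the least state $\bot$ to the largest state $\top$. We write $|x|=\sum_i|x_i|$ and $\up x=\{y:y\ge x\}$, and call $N=\sum_iq_i$ the {\em height} of the game. ``Increasing'' and ``decreasing'' are meant weakly.

The game has an exact potential $\rho$. For $\beta>0$ its {\em Gibbs distribution} is $\mu(x)\propto e^{\beta\rho(x)}$. Under logit response a scheduled agent $i$ redraws $x_i$ from $\mu$, conditioned on the other coordinates. The resulting kernel $P_i$ is reversible for $\mu$. For a word $\omega=i_1\cdots i_m$ over $V$ put $P_\omega=P_{i_1}\cdots P_{i_m}$, and let $\#_i(\omega)$ count the occurrences of $i$. Each update is carried out by applying the inverse distribution function to a fresh uniform random number.

The game is {\em supermodular} if $\rho(x\vee y)+\rho(x\wedge y)\ge\rho(x)+\rho(y)$ for all $x,y$. In that case an update with a given random number preserves the order of states. Hence every $P_\omega$ is {\em monotone}: it maps decreasing functions to decreasing functions.

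\subsection{Schedulers}

A {\em round} is a finite word over $V$ that contains every agent. A scheduler produces an infinite sequence of rounds, and $X_t$ denotes the state after round $t$. The {\em history} $\cH_t$ consists of $X_0$, the first $t$ rounds, and the random numbers used by the agents in them. The scheduler knows the game and $\beta$, and has private coins independent of the agents' random numbers.

\begin{definition}
Let $L\ge1$ be an integer and let $k\ge1$. A scheduler is {\em $L$-late} if, for every $t\ge0$, rounds $1,\dots,t+L$ are determined by $\cH_t$ and its private coins. It has {\em load $k$} if, for every $t$, the expected number of occurrences of each agent in round $t+1$, given $\cH_t$, is at most $k$.
\end{definition}

Load $1$ means that every round is a permutation. The $b$-fair schedulers of \cite{imr} have load $bn$. The random scheduler and the contagion scheduler of \cite{imr} have finite load and are $L$-late for every $L$. Such schedulers, which never look at the play, are the easy case, since every fixed word preserves $\mu$.

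\subsection{Peyton Young's model of norm diffusion}

The agents are the vertices of a {\em network}, a graph with positive edge weights $w_{ij}$ and no isolated vertices. Along each edge they play a symmetric game with actions $\bB<\bA$. Action \bA\ earns $a$ against \bA\ and $c$ against \bB, and action \bB\ earns $d$ against \bA\ and $b$ against \bB. Action \bA\ is risk-dominant: $a-d>b-c>0$. We scale the payoffs so that $(a-d)+(b-c)=1$, and write the {\em adoption threshold} as
\[
r^*=b-c=\tfrac12-\delta,\qquad 0<\delta<\tfrac12 .
\]

We identify a state with its set of \bA-players. Let $d_i=\sum_jw_{ij}$ and $\vol(x)=\sum_{i\in x}d_i$. Let $e(x)$ and $\cut(x)$ be the weights of the edges with two ends, and with exactly one end, in $x$. The advantage of \bA\ over \bB\ for agent $i$ is $\Delta_i(x)=\sum_{j\in x}w_{ij}-r^*d_i$, and
\begin{equation}\label{eq:potential}
\rho(x)=e(x)-r^*\vol(x)=\delta\,\vol(x)-\tfrac12\cut(x)
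\end{equation}
is a supermodular potential. Its unique maximizer is ``all \bA''.

\subsection{Stochastic stability}

\begin{definition}
A scheduler {\em selects} the state $x$ if, from every initial state,
\[
\lim_{\beta\to\infty}\ \liminf_{t\to\infty}\ \Pr[X_t=x]=1 .
\]
The delay and the load are held fixed as $\beta$ grows.
\end{definition}

Our counterexamples are {\em epoch schedulers}. These divide time into epochs of $L$ rounds. All rounds of an epoch use one permutation, which is a fixed function of the state at the start of the {\em previous} epoch (of $X_0$, for the first epoch). An epoch scheduler is $L$-late and has load $1$.

Suppose that an update takes $x$ to $x'$, and let $\rho^+$ be the largest potential that the scheduled agent could have produced. The {\em resistance} of the update is $\rho^+-\rho(x')$, and its probability is of order $e^{-\beta\cdot\text{resistance}}$. We call $\rho^+-\rho(x)$ the {\em waste} of the update. It is the amount by which the agent's old action fell short of a best reply. Along any path,
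\begin{equation}\label{eq:waste}
\text{total resistance}=\rho(\text{start})-\rho(\text{end})+\text{total waste}.
\end{equation}

Under an epoch scheduler, the pairs of states at the starts of two consecutive epochs form an aperiodic regular perturbed Markov chain. Suppose that all pure Nash equilibria are strict. Best replies lead from every state to an equilibrium, so the recurrent classes of the noiseless chain are the pairs $(x,x)$ with $x$ an equilibrium. Let $r(x,y)$ be the least resistance of a path from $(x,x)$ to $(y,y)$.

\begin{proposition}[Young \cite{young93}]\label{prop:tree}
Consider the spanning trees on the set of equilibria with all edges directed towards a root, and give edge $x\to y$ the weight $r(x,y)$. As $\beta\to\infty$, the stationary distribution concentrates on the pairs $(x,x)$ such that $x$ is the root of a tree of least weight.
\end{proposition}

A strict equilibrium is left during one epoch with vanishing probability, so the conclusion carries over to the ends of all rounds.

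\section{Results}

We begin with a bound for all supermodular potential games, at all noise levels.

\begin{theorem}\label{thm:general}
Consider a supermodular potential game with $n$ agents and height $N$, any $\beta>0$, any initial state, and any $N$-late scheduler of load $k$. Put $\Lambda=320k^2n^2N^4$, and define probability distributions $\mu^{\pm}(x)\propto\mu(x)\Lambda^{\pm|x|}$.
\begin{enumerate}
\item[(i)] For every increasing function $f$,
\[
\mu^-(f)\le\liminf_{t\to\infty}\E f(X_t)\le\limsup_{t\to\infty}\E f(X_t)\le\mu^+(f).
\]
\item[(ii)] If $\rho(x^*)-\rho(x)\ge\gamma|x-x^*|$ for all $x$, where $\gamma>0$, then
\[
\liminf_{t\to\infty}\Pr[X_t=x^*]\ge1-8n\Lambda e^{-\beta\gamma}.
\]
In particular, a unique maximizer of the potential is selected.
\item[(iii)] Let $W$ be the expected number of steps from $\bot$ to $\top$ under the uniformly random scheduler. The expected number of rounds until $X_t=\top$ is at most $\Lambda^{N+1}W$.
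\end{enumerate}
\end{theorem}

Since $\Lambda$ does not depend on $\beta$, part (iii) says that the scheduler cannot increase the exponential growth rate in $\beta$ of the waiting time. For Young's model with random scheduling, that rate was determined by Montanari and Saberi \cite{montanari}.

We prove three lemmas for a supermodular game and an arbitrary delay $L$. They will be used again for the main result. Put $T=knL$. A {\em plan} is a random word $\omega$ that consists of $L$ rounds and satisfies $\E\,\#_i(\omega)\le kL$ for all $i$. Its expected length is at most $T$. Define
\[
\cT f(x)=\sup_{\text{plans }\omega}\E\,P_\omega f(x).
\]
The operator $\cT$ is order preserving, subadditive and positively homogeneous, and it commutes with adding constants. It maps decreasing functions to decreasing functions. For an $L$-late scheduler of load $k$, the next $L$ rounds given $\cH_t$ form a plan, independent of the random numbers used in them. Hence
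\begin{equation}\label{eq:bellman}
\E[f(X_{t+L})\mid\cH_t]\le\cT f(X_t).
\end{equation}
This is our only use of the delay.

\begin{lemma}\label{lem:long}
Let $\nu$ be a probability distribution with $\nu(\cT f)\le\nu(f)$ for all decreasing $f$. Let $\theta>0$ be the least probability with which any update chooses action $0$. Then for every decreasing $f$ with values in $[0,1]$,
\[
\E[f(X_{t+jL})\mid\cH_t]\le\nu(f)+(1-\theta^n)^j .
\]
\end{lemma}

\begin{proof}
If $\omega$ contains every agent, then $P_\omega(x,\bot)\ge\theta^n$, by considering the last update of each agent. So $\cT$ multiplies $\max f-\min f$ by at most $1-\theta^n$. Therefore
$\cT^jf\le\nu(\cT^jf)+(1-\theta^n)^j\le\nu(f)+(1-\theta^n)^j$. Now iterate (\ref{eq:bellman}). \qed
\end{proof}

A {\em move} is a pair of states $u<v$ that differ in one coordinate, say $i$. Its equilibrium flux is $Q(u,v)=\mu(u)P_i(u,v)=\mu(v)P_i(v,u)$. For vectors $\kappa$ and $z$ we write $\kappa^z=\prod_i\kappa_i^{z_i}$.

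\begin{definition}
Let $\kappa_i\ge1$ for all $i$. We say that {\em climbing costs at most $\kappa$} if for every move $(u,v)$ there is a state $x\le u$ such that, for every plan $\omega$,
\begin{equation}\label{eq:climb}
\mu(x)\,\E\,P_\omega(x,\up v)\ge\frac{Q(u,v)}{8\,\kappa^{u-x}} .
\end{equation}
\end{definition}

The state $x$ is chosen before the plan, so the bound holds against a scheduler that knows $x$.

\begin{lemma}\label{lem:flux}
Suppose that climbing costs at most $\kappa$. Put $M=64NT$ and $\lambda_i=M\kappa_i$. Let $h\ge0$ and $f$ be decreasing, and let $g(x)=h(x)\lambda^{-x}$. Then
\begin{equation}\label{eq:flux}
\sum_x\mu(x)g(x)\bigl(f-\cT f\bigr)(x)\ \ge\ \frac1{32N}\sum_{\text{moves}}g(u)Q(u,v)\bigl(f(u)-f(v)\bigr).
\end{equation}
In particular, Lemma~\ref{lem:long} applies to $\nu(x)\propto\mu(x)\lambda^{-x}$.
\end{lemma}

\begin{proof}
Up to a constant, $f$ is a nonnegative combination of indicators of down-sets. As $\cT$ is subadditive, we may assume that $f$ is the indicator of a down-set $D$. Let $\partial D$ be the set of moves with $u\in D$ and $v\notin D$. The sum on the right of (\ref{eq:flux}) is $\Phi=\sum_{\partial D}g(u)Q(u,v)$. The left side is $\mathrm{Out}-\mathrm{In}$, where
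\[
\mathrm{Out}=\sum_{x\in D}g(x)\mu(x)\inf_\omega\E P_\omega(x,D^c),\qquad
\mathrm{In}=\sum_{y\notin D}g(y)\mu(y)\sup_\omega\E P_\omega(y,D).
\]
We will use that $g(y)\le g(x)\lambda^{-(y-x)}$ for $x\le y$, and that
\begin{equation}\label{eq:geom}
\sum_{y\ge x}M^{-|y-x|}\le(1-1/M)^{-n}\le2 .
\end{equation}

To bound $\mathrm{In}$, fix $y\notin D$ and a word $\omega$. Run $\omega$ from $y$, but cancel every update whose result is not $\le y$. Only upward steps are cancelled. By monotonicity, the modified process therefore ends in $D$ with probability at least $P_\omega(y,D)$. Each modified kernel is reversible for the restriction of $\mu$ to $\{z:z\le y\}$. So at any step the modified process is at $v$ with probability at most $\mu(v)/\mu(y)$. It can enter $D$ only by a step from $v$ to $u$ with $(u,v)\in\partial D$. A union bound over the steps gives
\[
\mu(y)P_\omega(y,D)\le|\omega|\sum_{(u,v)\in\partial D,\ v\le y}Q(u,v).
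\]
Take expectations, sum over $y$ and use (\ref{eq:geom}):
\[
\mathrm{In}\le T\sum_{\partial D}Q(u,v)\sum_{y\ge v}g(y)\le2T\sum_{\partial D}Q(u,v)g(v)\le\frac{2T}M\,\Phi=\frac{\Phi}{32N}.
\]

To bound $\mathrm{Out}$, take $(u,v)\in\partial D$ and its state $x$ from (\ref{eq:climb}). Then $x\in D$ and $\up v\subseteq D^c$, so
\[
g(u)Q(u,v)\le8M^{-|u-x|}\,g(x)\mu(x)\inf_\omega\E P_\omega(x,D^c).
\]
Each $u$ is the lower end of at most $N$ moves. Summing and using (\ref{eq:geom}) gives $\Phi\le16N\cdot\mathrm{Out}$. This proves (\ref{eq:flux}). For the last statement take $h=1$. \qed
\end{proof}

The censoring inequality \cite[Theorem 1.1]{pw} says the following for a monotone system started at its least state: if $\omega'$ is a subsequence of $\omega$, then the distribution after $\omega$ stochastically dominates the distribution after $\omega'$. We need a version for other starting states.

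\begin{lemma}\label{lem:censor}
Let $x\le v$, let $\pi_i=P_i(x,\up x)$, and let $\omega'$ be a subsequence of a word $\omega$. Then
$P_\omega(x,\up v)\ge P_{\omega'}(x,\up v)\prod_i\pi_i^{\#_i(\omega)}$.
\end{lemma}

\begin{proof}
Let $\tilde P_i$ be the logit kernels of the game restricted to $\up x$. This is a monotone system with least state $x$. For $z,z'\ge x$ we have
$P_i(z,z')=P_i(z,\up x)\tilde P_i(z,z')\ge\pi_i\tilde P_i(z,z')$.
Hence $P_\omega(x,\up v)\ge\tilde P_\omega(x,\up v)\prod_i\pi_i^{\#_i(\omega)}$. By censoring, $\tilde P_\omega(x,\up v)\ge\tilde P_{\omega'}(x,\up v)$. Finally, $\tilde P_i(z,\cdot)$ dominates $P_i(z,\cdot)$ and $P_i$ is monotone, so $\tilde P_{\omega'}(x,\up v)\ge P_{\omega'}(x,\up v)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
Let $L=N$. We first show that climbing costs at most $\kappa_i=5NT$.

Fix a move $(u,v)$ and put $\eta=1/(4NT)$. We descend from $z_0=u$. Among the moves $(z,z_j)$ choose one with the largest $\mu(z)$. If $\mu(z)\ge\eta\mu(z_j)$, set $z_{j+1}=z$. Otherwise, or if there is no such move, stop. Let $x=z_m$ be the last state, so that $m\le|u-x|$. By the stopping rule, $\pi_i\ge1-N\eta=1-1/(4T)$ for all $i$.

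If $z_{j+1}$ and $z_j$ differ in coordinate $i$, then by the choice of $z_{j+1}$,
\[
P_i(z_{j+1},\up z_j)\ge\frac{\mu(z_j)}{\mu(z_j)+N\mu(z_{j+1})}\ge\frac1{5NT}\cdot\frac{\mu(z_j)}{\mu(z_{j+1})}.
\]
Let $\omega'$ list the agents of the descent in reverse order, followed by the agent of the move $(u,v)$. By monotonicity, $\mu(x)P_{\omega'}(x,\up v)\ge(5NT)^{-m}Q(u,v)$. The word $\omega'$ has $m+1\le N$ letters, so it is a subsequence of any $N$ rounds. A plan has length at most $2T$ with probability at least $1/2$, and then the product in Lemma~\ref{lem:censor} is at least $1/2$. This proves (\ref{eq:climb}). Lemma~\ref{lem:flux} now holds with $\lambda_i=320N^2T^2=\Lambda$.

\smallskip\noindent
(i) Lemmas~\ref{lem:long} and~\ref{lem:flux} give the lower bound. Reversing the order of all actions preserves supermodularity, and gives the upper bound.

\smallskip\noindent
(ii) We may assume that $\zeta=\Lambda e^{-\beta\gamma}\le1/2$. Then $1/\mu^\pm(x^*)\le\sum_x\zeta^{|x-x^*|}\le(1+4\zeta)^n$, so $\mu^\pm(x^*)\ge1-4n\zeta$. Apply (i) to the events $X_t\ge x^*$ and $X_t\not\le x^*$.

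\smallskip\noindent
(iii) Let $\phi_0=0$ and $\phi_{j+1}=1_{\{x\ne\top\}}(1+\cT\phi_j)$. These functions are decreasing in $x$ and increasing in $j$, so $\phi_j-\cT\phi_j\le1$. Let $\tau$ be the least $s$ with $X_{sL}=\top$. By (\ref{eq:bellman}) and induction, $\E\min(\tau,j)\le\phi_j(\bot)$.

Let $P=\frac1n\sum_iP_i$. Let $G(x,y)$ be the expected number of visits to $y$ before reaching $\top$, for the chain $P$ started at $x$. By reversibility,
\[
h(x):=G(\bot,x)/\mu(x)=G(x,\bot)/\mu(\bot).
\]
The monotone coupling shows that $h$ is decreasing, and $\mu(h)=W$. For every $f$,
\[
\frac1n\sum_{\text{moves}}Q(u,v)\bigl(h(u)-h(v)\bigr)\bigl(f(u)-f(v)\bigr)=\sum_xG(\bot,x)(f-Pf)(x),
\]
and the right side equals $f(\bot)-f(\top)$. Apply (\ref{eq:flux}) to this $h$ and to $f=\phi_j$. The left side is at most $W$. Since $g(u)\ge\Lambda^{-N}(h(u)-h(v))$, the right side is at least $n\phi_j(\bot)/(32N\Lambda^N)$. Hence $L\,\E\tau\le32N^2\Lambda^NW/n\le\Lambda^{N+1}W$. \qed
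\end{proof}

\subsection{Main result: The delay that protects a norm on every network}

For Young's model, Theorem~\ref{thm:general} asks for a delay of $n$ rounds. In fact the delay need not grow with the network. It must, however, grow very fast as the two norms become close in risk.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ such that the following hold in Young's model.
\begin{enumerate}
\item[(i)] For all $\delta\in(0,\frac12)$ and $k\ge1$ there is an $L\le(k/\delta)^{C_0/\delta}$ such that, on every network and for every $\beta$, every $L$-late scheduler of load $k$ satisfies
\[
\liminf_{t\to\infty}\Pr[X_t=\text{all }\bA]\ \ge\ 1-640k^2L^2n^3\sum_{i\in V}e^{-\beta\delta d_i/2}.
\]
In particular, it selects ``all \bA''.
\item[(ii)] For every $L\ge2$ there are a network with $O(L\log L)$ vertices and weights in $\{\frac12,1,\frac32,2,\frac52\}$, and an $L$-late scheduler of load $1$ on it, that select ``all \bB'' whenever $\delta\le c_0/\log L$.
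\end{enumerate}
\end{theorem}

Part (i) is informative at a fixed noise level, once all weighted degrees exceed a suitable multiple of $\log n$. Part (ii) also shows that the delay in Theorem~\ref{thm:general} is optimal up to a factor $O(\log N)$.

\begin{proof}[of part (i)]
The descent used above may be too long to retrace in $L$ rounds. We will stop it early, at a state whose unstable agents are cheap to hold in place, and compress the way back up.

Put $\epsilon=\delta/8$ and
\[
s'=\lceil\log_2(2k/\epsilon^2)\rceil,\qquad s=\lceil s'/\epsilon\rceil,\qquad L=2^s+1 .
\]
Then $L\le(k/\delta)^{C_0/\delta}$ for a suitable $C_0$. Put also $R=2^{s+s'}$, $\alpha=\epsilon/(kL)$ and $\eta=1/(6T)$, and note that $\alpha R\ge1/\epsilon$. Give agent $i$ the {\em size} $m_i=1+\beta d_i$, and write $m(Y)=\sum_{i\in Y}m_i$. We show that climbing costs at most $\kappa_i=10Te^{\beta\delta d_i/2}$. Fix a move $(u,v)$.

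\smallskip\noindent{\bf Step 1: the descent.}
Call $i\in S$ {\em loose in $S$} if $\mu(S\setminus\{i\})\ge\eta\mu(S)$. Let $S_0=u$. Let the {\em layer} $Y_t$ be the set of agents that are loose in $S_{t-1}$, and let $S_t=S_{t-1}\setminus Y_t$. The layers are eventually empty, so there is a least $J\ge0$ with
\[
m(Y_{J+1})\le\alpha\,m(u\setminus S_J).
\]
Put $x=S_J$ and $Z=m(u\setminus x)$. By the minimality of $J$,
\begin{equation}\label{eq:growth}
m(u\setminus S_{t+1})\ge(1+\alpha)\,m(u\setminus S_t)\qquad(t<J).
\end{equation}

\smallskip\noindent{\bf Step 2: depth reduction.}
For $1\le t\le J$, give the agents of $Y_t$ the label $\min(J-t,R-1)$, written with $s+s'$ bits. By (\ref{eq:growth}), the agents with label $R-1$ have total size at most
$(1+\alpha)^{-(R-1)}Z\le Z/(\alpha R)\le\epsilon Z$.
Mark all edges between two such agents.

Next we use Valiant's argument \cite{valiant}. For an edge inside $u\setminus x$ whose ends have different labels, its {\em type} is the most significant position in which the labels differ. Choose the $s'$ types of least total weight. Mark their edges, and erase these positions from all labels. The {\em reduced} labels lie in $\{0,\dots,2^s-1\}$. If the ends of an unmarked edge lie in different layers, their reduced labels are different, and are in the same order as the original labels.

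The edges inside a set $Y$ have weight at most $m(Y)/(2\beta)$, and $s'/(s+s')\le\epsilon$. So the marked edges have total weight at most $\epsilon Z/\beta$.

\smallskip\noindent{\bf Step 3: the climb.}
Let $\omega$ consist of $L$ rounds. Form a subsequence $\omega'$ as follows. For $0\le j<2^s$, take from round $j+1$ one occurrence of each agent with reduced label $j$. From round $L$ take the agent of the move $(u,v)$. We compare the order that $\omega'$ gives to $u\setminus x$ with the {\em reference order}, which lists $Y_J,\dots,Y_1$ and orders each layer as $\omega'$ does. The two orders agree on the ends of every unmarked edge.

Suppose that, starting from $x$, the agents adopt \bA\ in the reference order. Agent $i\in Y_t$ does so at a state $z\subseteq S_{t-1}\setminus\{i\}$. It is loose in $S_{t-1}$, so $e^{\beta\Delta_i(z)}\le1/\eta$. The probability of its step is thus
\[
\frac{e^{\beta\Delta_i(z)}}{1+e^{\beta\Delta_i(z)}}\ \ge\ \frac1{7T}\cdot\frac{\mu(z\cup\{i\})}{\mu(z)} .
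\]
The logarithm of the left side is increasing and $\beta$-Lipschitz in $\Delta_i(z)$. When we pass to the order of $\omega'$, each marked edge lowers the advantage of at most one agent, by its weight. Therefore
\begin{equation}\label{eq:short}
\mu(x)P_{\omega'}(x,\up v)\ge(7T)^{-|u\setminus x|}\,e^{-\epsilon Z}\,Q(u,v).
\end{equation}

\smallskip\noindent{\bf Step 4: holding the base.}
In Lemma~\ref{lem:censor} we have $\pi_i\ge1-\eta$ for $i\notin Y_{J+1}$, and $\pi_i\ge1/(1+e^{\beta d_i})\ge e^{-m_i}$ for $i\in Y_{J+1}$. For any plan,
\[
\E\sum_{i\in Y_{J+1}}\#_i(\omega)\,m_i\le kL\alpha Z=\epsilon Z .
\]
By Markov's inequality, with probability at least $1/3$ this sum is at most $3\epsilon Z$ and also $|\omega|\le3T$. In that case $\prod_i\pi_i^{\#_i(\omega)}\ge\frac12e^{-3\epsilon Z}$. Together with (\ref{eq:short}),
\[
\mu(x)\,\E P_\omega(x,\up v)\ \ge\ \frac16\,Q(u,v)\prod_{i\in u\setminus x}\bigl(7Te^{4\epsilon m_i}\bigr)^{-1}.
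\]
Since $7e^{4\epsilon m_i}\le10e^{\beta\delta d_i/2}$, this proves (\ref{eq:climb}).

\smallskip
Lemma~\ref{lem:flux} now holds with $\lambda_i=640nT^2e^{\beta\delta d_i/2}$. By (\ref{eq:potential}), $\mu(y)/\mu(V)\le\prod_{i\notin y}e^{-\beta\delta d_i}$. So $\nu(y)\propto\mu(y)\lambda^{-y}$ satisfies
\[
\nu(V)\ge\prod_i\bigl(1+\lambda_ie^{-\beta\delta d_i}\bigr)^{-1}\ge1-640nT^2\sum_ie^{-\beta\delta d_i/2}.
\]
Apply Lemma~\ref{lem:long} to the indicator of $\{y\ne V\}$. \qed
\end{proof}

For part (ii) we need graphs on which Step 2 cannot be improved much. By \cite[Theorem 4.1]{abp18}, for each fixed $\epsilon>0$ there are directed acyclic graphs on $m'$ vertices, of indegree $O(\log m')$, with the following property: if $e+d\le(1-\epsilon)m'$, then deleting any $e$ vertices leaves a directed path on $d$ vertices. Take $m'=2m$ and $\epsilon=1/100$, and keep the $m$ vertices of least total degree. This gives:

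\begin{proposition}\label{prop:robust}
For all large $m$ there is a directed acyclic graph on $m$ vertices, with in- and outdegrees at most $D=O(\log m)$, in which every set of at least $m/20$ vertices contains a directed path on at least $m/40$ vertices.
\end{proposition}

\begin{proof}[of part (ii)]
The network has a hub and four copies of one graph. The cheapest way to convert the hub is to have two complete copies of \bA-players at the same moment. Converting a copy takes so long that the scheduler sees it happening, and it then puts the copies out of step. An $L'$-late scheduler is $L$-late for $L\le L'$, so we may assume that $L$ is large.

\smallskip\noindent{\bf The network.}
Take the graph of Proposition~\ref{prop:robust} with $m=200L$. As in the degree reduction of \cite{abp17}, replace each vertex by a directed path, which we call a {\em chain}. Each chain has $2D+2$ nodes. Each original edge now runs from one of the last $D$ nodes of its tail's chain to one of the first $D$ nodes of its head's chain, with no node used twice. The middle edge of every chain has weight $2$, and all other edges have weight $1$. The result is a directed acyclic graph $F$ with $K=(2D+2)m$ nodes. The weights $\win_i$ and $\wout_i$ entering and leaving node $i$ satisfy $\win_i\le2$ and $|\win_i-\wout_i|\le1$.

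The network consists of four copies of $F$, with directions ignored, and a hub. The hub is joined to each node $i$ by an edge of weight $h_i=\win_i-\wout_i+\frac32$. These weights sum to $H=3K/2$ over one copy. We have $d_i=2\,\win_i+\frac32\le\frac{11}2$ and $\vol(V)\le28K$. Since $K/L=O(\log L)$, we can choose $c_0$ so that
\begin{equation}\label{eq:delta}
112\,\delta K<L .
\end{equation}
In particular $\delta d_i\le\frac14$ at every node $i$. While the hub plays \bB,
\begin{equation}\label{eq:gain}
\Delta_i(x)=\sum_{j\in x}w_{ij}-\win_i-\gamma_i,\qquad\text{where }\gamma_i=\tfrac34-\delta d_i\in[\tfrac12,\tfrac34].
\end{equation}

Fix a topological order of $F$. If the hub plays \bB, then by (\ref{eq:gain}) the last \bA-player of a copy prefers \bB\ by at least $\frac12$. If the hub plays \bA, a node whose \bB-neighbors have weight at most $\win_i$ strictly prefers \bA, and this applies to the last \bB-player of a copy. So $\emptyset$ and $V$ are the only equilibria. Both are strict.

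\smallskip\noindent{\bf The scheduler.}
A copy is swept {\em forward} if it is scheduled in topological order, and {\em backward} if it is scheduled in the reverse order. We define an epoch scheduler. Let $z$ be the state at the start of the previous epoch.
\begin{itemize}
\item If the hub plays \bA\ in $z$, sweep copies 1 and 2 forward, schedule the hub, and sweep copies 3 and 4 backward.
\item Otherwise sweep the four copies in turn, and then schedule the hub. The first copy with at least $L$ \bA-players in $z$, if there is one, is swept forward. All others are swept backward.
\end{itemize}

Starting from $(V,V)$, let every agent choose \bB\ in the first round. The updates of copies 1 and 2 and of the hub have no waste. The updates of copies 3 and 4 have no resistance. By (\ref{eq:potential}) and (\ref{eq:waste}),
\begin{equation}\label{eq:down}
r(V,\emptyset)\le H+28\delta K .
\end{equation}
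We will show that
\begin{equation}\label{eq:upward}
r(\emptyset,V)\ge H+L/2-28\delta K .
\end{equation}
By (\ref{eq:delta}), (\ref{eq:down}) and Proposition~\ref{prop:tree}, this proves that $\emptyset$ is selected.

Consider a path from $(\emptyset,\emptyset)$, stopped when the hub first chooses \bA. Let $S$ be the state just before this update, and $U$ the waste until then. Let $\chi$ be the weight of the edges within the copies that have exactly one end in $S$, and let $h(S)=\sum_{i\in S}h_i$. By (\ref{eq:potential}) and (\ref{eq:waste}), the resistance of the path is
\[
U+\max\{-\rho(S),-\rho(S\cup\{\text{hub}\})\}\ \ge\ U+H+\frac\chi2+\frac{|h(S)-2H|}2-28\delta K .
\]
If (\ref{eq:upward}) fails, there is therefore such a path with
\begin{equation}\label{eq:contra}
U<L/2,\qquad\chi<L,\qquad h(S)>2H-L .
\end{equation}
We derive a contradiction in three steps.

\smallskip\noindent{\bf Step 1: the conversion is quick.}
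Suppose that a copy has at least $L$ \bA-players at the start of some epoch, and that the hub has not switched by the end of the next epoch. The first such copy is swept forward in all $L$ rounds of that next epoch.

If it has an \bA-player at the start of each of these rounds, then each time its last \bA-player is scheduled while all later nodes still play \bB. This wastes at least $\frac12$ per round. Otherwise the copy has lost all its \bA-players. While the hub plays \bB, a copy whose set of \bA-players is $Y$ contributes $e(Y)-\sum_{i\in Y}(\win_i+\gamma_i)\le-|Y|/2$ to the potential. This contribution has risen by at least $L/2$, and an update wastes at least the rise in potential that it causes. In both cases $U\ge L/2$, contrary to (\ref{eq:contra}).

Let the hub switch in epoch $j$. Let $t_0$ be the start of epoch $j-2$, or the start of the path if $j\le2$. We have shown that at $t_0$, and at the start of every earlier epoch, each copy has fewer than $L$ \bA-players. At most $3L$ rounds follow $t_0$. A forward sweep can occur only in epoch $j$, so at least three copies are swept backward throughout.

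These three copies carry more than $H-L\ge H/2$ of the weight $h(S)$. One of them carries at least $H/6=K/4$. It has at least $K/10$ nodes in $S$, so $S$ meets at least $m/10$ of its chains. From now on we consider only this copy, and $S$ denotes its \bA-players.

\smallskip\noindent{\bf Step 2: the conversion follows the edges of $F$.}
Order the nodes of $S$ by the time of their last switch to \bA. Let $\win'_i$ be the weight of the edges between $i\in S$ and earlier nodes of $S$. By (\ref{eq:gain}), the last switch of $i$ wasted at least $(\win'_i-\win_i-\frac34)^+$. The weights in $F$ are integers, so this is at least $\frac14(\win'_i-\win_i)^+$. Hence $\sum_{i\in S}(\win'_i-\win_i)^+<2L$. Moreover,
\[
\sum_{i\in S}\win'_i=e(S)\ge\sum_{i\in S}\win_i-\chi,
\]
so $\sum_{i\in S}(\win_i-\win'_i)^+<3L$. Thus $\win'_i\ne\win_i$ for fewer than $5L$ nodes of $S$.

Call a chain {\em spoiled} if it contains such a node, or an end of an edge counted in $\chi$, or a node that played \bA\ at time $t_0$. Fewer than $8L\le m/20$ chains are spoiled. So at least $m/20$ unspoiled chains meet $S$. Each of them lies in $S$, together with its neighbors in $F$.

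Call an edge {\em respected} if its tail precedes its head in the order of last switches. All edges touching one of these chains are respected. Indeed, the tail of the middle edge has one incoming edge, of weight $1$, and one outgoing edge, of weight $2$. There $\win'_i=\win_i=1$ forces the middle edge to be respected. Each node in the first half of the chain has only one outgoing edge. If that edge is respected, $\win'_i=\win_i$ forces all its incoming edges to be respected. Each node in the second half has only one incoming edge. If that edge is respected, so are all its outgoing edges. The assertion follows by moving outwards from the middle.

\smallskip\noindent{\bf Step 3: the conversion is slow.}
By Proposition~\ref{prop:robust}, some directed path of respected edges runs through $m/40=5L$ of these chains. All its nodes switched to \bA\ after $t_0$. In a backward sweep the head of an edge is scheduled before its tail. So the last switches along the path occur in strictly increasing rounds. Only $3L$ rounds are available, a contradiction. \qed
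\end{proof}

\subsection{Games without complementarity}

Let each edge of a simple graph carry a sign. A {\em game on the signed graph} has actions $0,1$ and a potential $\sum_ib_ix_i+\sum_{\{i,j\}}J_{ij}x_ix_j$, where the second sum is over the edges and $J_{ij}$ has the sign of its edge. Positive edges are coordination games and negative edges are anti-coordination games. The graph is {\em balanced} if every cycle has an even number of negative edges.

\begin{theorem}\label{thm:signed}
Consider a signed graph on $n$ vertices.
\begin{enumerate}
\item[(i)] If it is balanced, then in every game on it with a unique potential maximizer, every $n$-late scheduler of fixed load selects the maximizer.
\item[(ii)] If it is not balanced, there is a game on it with a unique potential maximizer such that, for every $L$, some $L$-late scheduler of load $1$ gives the maximizer a long-run probability that tends to $0$ as $\beta\to\infty$.
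\end{enumerate}
\end{theorem}

\begin{proof}
Exchanging the two actions of an agent reverses the signs of its edges. In a balanced graph all edges can be made positive in this way \cite{harary}. Then (i) follows from Theorem~\ref{thm:general}.

For (ii), after such exchanges there is a cycle $1,\dots,\ell$, with $\ell\ge3$, whose only negative edge is $\{\ell-1,\ell\}$. On this cycle let
\[
\rho(x)=-\bigl(\ell-\tfrac32\bigr)x_1+\sum_{i=2}^{\ell}x_i-3\ell\Bigl[\sum_{i=2}^{\ell-1}x_i(1-x_{i-1})+x_\ell(1-x_1)+x_{\ell-1}x_\ell\Bigr].
\]
We call the bracket the {\em penalty}. Every other agent gets the term $-x_i$. The remaining edges get $J_{ij}=0$ for now, so that these agents can be ignored. Every switch changes $\rho$ by at least $1$.

A state with positive penalty is not an equilibrium. If $x_i=1$ and $x_{i-1}=0$ for some $2\le i<\ell$, agent $i-1$ gains by switching. If $x_\ell=1$ and $x_1=0$, agent $1$ does. If $x_{\ell-1}=x_\ell=1$, agent $\ell$ does. Write states as sets, and let $I_j=\{1,\dots,j\}$. The penalty-free states are $\emptyset$, the $I_j$ with $1\le j\le\ell-1$, and the $I_j\cup\{\ell\}$ with $1\le j\le\ell-2$. So the equilibria are
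\[
\emptyset,\qquad y=I_{\ell-1},\qquad z=I_{\ell-2}\cup\{\ell\},
\]
with potentials $0,-\frac12,-\frac12$. The unique maximizer is $\emptyset$.

The epoch scheduler uses the order $\ell,\dots,1$ if it saw $z$, and the order $1,\dots,\ell$ otherwise. From $\emptyset$, a switch of agent $1$ leads to $y$, so $r(\emptyset,y)\le\ell-\frac32$. From $y$, a switch of agent $\ell-1$ leads to $z$, so $r(y,z)\le1$. The tree $\emptyset\to y\to z$ has weight at most $\ell-\frac12$.

We claim that $r(y,\emptyset)$ and $r(z,\emptyset)$ are at least $\ell-1$. By (\ref{eq:waste}), a path through a state with positive penalty has resistance above $2\ell$. On any other path, agent $1$ first switches in state $\{1\}$. The resistance until then is $\ell-2$ plus the waste. A positive waste is at least $1$, so it suffices to find one update that has any.
\begin{itemize}
\item From $y$, the first switch must be by agent $\ell-1$. Agent $\ell$ is scheduled next, and would gain by switching.
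\item From $z$, suppose that the first switch is by agent $\ell$. Agent $\ell-1$ is scheduled next, and would gain by switching.
\item From $z$, the only other possible first switch is by agent $\ell-2$, when $\ell\ge4$. That round ends in a state $I_j\cup\{\ell\}$ with $1\le j<\ell-2$. The next round still has the order $\ell,\dots,1$. In it agent $j+1$ is scheduled before agents $1,\dots,j$, and would gain by switching.
\end{itemize}
This proves the claim. Leaving an equilibrium has resistance at least $1$, so every tree rooted at $\emptyset$ has weight at least $\ell$. Proposition~\ref{prop:tree} gives the conclusion.

Finally, give the remaining edges small coefficients of the required signs. All preferences were strict, so the equilibria do not change, and the resistances change continuously. The strict inequalities above persist. \qed
\end{proof}

\subsection{The inertia of diffusion of norms under late schedulers}

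Consider Young's model with unit weights. Following \cite{young-book}, a set $S$ is {\em $r$-close-knit} if, for every $S'\subseteq S$, at least $r\,\vol(S')$ edges have one end in $S'$ and the other in $S$. A graph is {\em $(r,s)$-close-knit} if every vertex lies in such a set of size $s$. The {\em $p$-inertia} is the largest expected time, over initial states, until at least a fraction $1-p$ of the agents play \bA.

\begin{corollary}\label{cor:inertia}
Fix $r>r^*$, $s$, $k$ and $p\in(0,1)$. For every sufficiently large $\beta$ there is a constant $C$ such that, on every $(r,s)$-close-knit graph, the $p$-inertia under every $s$-late scheduler of load $k$ is at most $C$ rounds.
\end{corollary}

\begin{proof}
Let $S$ be $r$-close-knit of size $s$. As in \cite{young-book,imr}, consider the process on $S$ with all other agents fixed at \bB, run with the same schedule and random numbers. It stays below the true process. It also satisfies (\ref{eq:bellman}), since deleting the letters outside $S$ from a plan gives a plan for $S$. By (\ref{eq:potential}), its potential satisfies $\rho(S)-\rho(S\setminus S')\ge(r-r^*)|S'|$. The degrees in $S$ are at most $s/r$, so the constant $\theta$ of Lemma~\ref{lem:long} is bounded below independently of the graph.

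By that lemma and the proof of Theorem~\ref{thm:general}(ii), for large $\beta$ there is a $t_1$, independent of the graph and the scheduler, such that each agent plays \bB\ after round $t+t_1$ with probability at most $p^2$, given $\cH_t$. By Markov's inequality, more than $pn$ agents do so with probability at most $p$. We can take $C=t_1/(1-p)$. \qed
\end{proof}

\section{Conclusions}

Selection of the risk-dominant norm does not require the order of play to be independent of the state. For schedulers of bounded load, it is enough that the dependence comes with a sufficient delay. This delay depends neither on the network nor on the noise, but it is exponential in $1/\delta$. The protection comes from strategic complementarity, and it can fail on a single unbalanced cycle.

Two questions remain open. The exponents in Theorem~\ref{thm:main} differ by a factor of order $\log(k/\delta)$. Also, on networks of bounded degree, Theorem~\ref{thm:main}(i) needs $\beta$ of order $\log n$. Outside the close-knit case, we do not know whether a late scheduler must leave most agents playing \bA\ at a noise level that is independent of $n$.

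\end{document}
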